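\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\def\F{\mathbb{F}}
\def\P{\mathbb{P}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of the List-Decoding and Weight Bounds\\
for Binary Reed-Muller Codes of Constant Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns the number of codewords of the binary Reed-Muller code
$RM(n,d)$ in a Hamming ball. Kaufman and Lovett proved that for constants
$1\le \ell\le d-1$ and $\epsilon>0$, the list-decoding size and the
accumulative weight distribution are both $2^{\Theta(n^\ell)}$ at every
relative distance between $2^{\ell-d-1}$ and $2^{\ell-d}-\epsilon$. Their
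proof and its later refinements approximate a function of low weight by its
derivatives. We give a short proof that needs no approximation. Its only tools
are the minimum distance of Reed-Muller codes and the inequalities of Chebyshev
and Markov. After an affine change of variables, half of the polynomials in a
ball can be told apart by $O(n^\ell)$ of their coefficients. One further step
recovers the logarithmic dependence of the exponent on $1/\epsilon$, due to
Kaufman, Lovett and Porat.
\end{abstract}

\section{Introduction}\label{sec:intro}

A list-decoder must output every codeword that lies within a prescribed
distance of a received word. Before asking how fast this can be done, one needs
to know how long the output can be. When the received word is zero, this is the
classical question about the weight distribution of the code. We consider both
questions for binary Reed-Muller codes.

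The code $RM(n,d)$ consists of the functions $\F_2^n\to\F_2$ given by
multilinear polynomials of degree at most $d$. Its dimension is
$\binom{n}{\le d}=\sum_{i\le d}\binom ni$. We always assume $d\le n$, and
logarithms are to base $2$.

\begin{dfn}[Weight and distance]
For $f,g:\F_2^n\to\F_2$, let $\wt(f)=\P_x[f(x)\ne0]$ and
$\dist(f,g)=\wt(f-g)$, where $x\in\F_2^n$ is uniform.
\end{dfn}

\begin{dfn}[List-decoding size and accumulative weight distribution]
Let $B(f,\alpha)$ be the set of $p\in RM(n,d)$ with $\dist(p,f)\le\alpha$.
Define
$$
L(\alpha)=\max_{f:\F_2^n\to\F_2}|B(f,\alpha)|,
\qquad A(\alpha)=|B(0,\alpha)|.
$$
\end{dfn}

Both quantities are nondecreasing in $\alpha$, and $A(\alpha)\le L(\alpha)$.
Kasami and Tokura~\cite{KT} described the codewords of weight below $2^{1-d}$,
which is twice the minimum distance. Gopalan, Klivans and Zuckerman~\cite{GKZ}
showed that $L(2^{-d}-\epsilon)=O((1/\epsilon)^{8d})$. For larger distances,
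the answer was found by Kaufman and Lovett.

\begin{thm}[Main theorem; the two main theorems of \cite{KL}]\label{thm:main}
Fix $d\ge1$ and $\epsilon>0$, and let $n\to\infty$. For every integer
$1\le\ell\le d-1$ and every $\alpha\in[2^{\ell-d-1},\,2^{\ell-d}-\epsilon]$,
$$
A(\alpha)=2^{\Theta(n^\ell)}\qquad\text{and}\qquad
L(\alpha)=2^{\Theta(n^\ell)}.
$$
For $\alpha\ge1/2$, both quantities are $2^{\Theta(n^d)}$.
\end{thm}

\subsection{Earlier proofs}

The difficulty in Theorem~\ref{thm:main} is the upper bound at distance
$2^{-k}-\epsilon$, where $k=d-\ell$. The proof in~\cite{KL} writes a function
of low weight as a weighted average of its $k$th derivatives, which requires
bounding the bias of all derivatives of lower order. It then samples from this
average, rounds the coefficients, and counts the resulting weighted majorities.
For constant $d$ this gives $2^{O(n^{d-k}/\epsilon^2)}$.

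The simplest proof we know of is the one in the journal version, by Kaufman,
Lovett and Porat~\cite{KLP}. It approximates the function by a majority of
$(k-1)$th derivatives, approximates each of these by a majority of its own first
derivatives, and counts the composed approximators. This replaces
$1/\epsilon^2$ by $\log(1/\epsilon)$, which is shown there to be optimal.
Abbe, Shpilka and Wigderson~\cite{ASW} and Sberlo and Shpilka~\cite{SS} refined
the method for large degrees; see the survey~\cite{ASY}. Bhowmick and
Lovett~\cite{BL} extended the upper bound to all fixed prime fields using
higher-order Fourier analysis.

\subsection{Our Results}

Our contribution is a simpler proof of Theorem~\ref{thm:main}. It is
self-contained, and the upper bound takes less than a page. It treats $A$ and
$L$ together and all values of $k$ at once, with no induction and no
approximating functions. For constant $d$ and $0<\epsilon\le 1/2$ it gives
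$L(2^{-k}-\epsilon)\le 2^{O(n^{d-k}\log^k(1/\epsilon))}$, which implies the
dependence on $\epsilon$ stated in~\cite{KL}.

Two supplements, neither of which is needed for Theorem~\ref{thm:main}, show
what else the same argument gives. The first is the optimal dependence on
$\epsilon$.

\begin{thm}[Dependence on $\epsilon$]\label{thm:eps}
For every $d$ there is a constant $C_d$ such that, for all $1\le k\le d\le n$
and $0<\epsilon\le1/2$,
$$
L(2^{-k}(1-\epsilon))\le(1/\epsilon)^{C_d\,n^{d-k}}.
$$
\end{thm}

For $k<d$ this is the upper bound of~\cite{KLP}, and for $k=d$ it is the
polynomial bound of~\cite{GKZ}, in both cases with a worse constant $C_d$. The
second supplement, Theorem~\ref{thm:growing}, holds for all $d\le n$ and implies
the explicit dependence on $d$ obtained in~\cite{KL}. We do not recover the
finer large-degree estimates of~\cite{ASW,SS}, and we do not treat larger
fields.

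\subsection{Techniques}

Arrange the truth table of a function in rows of length $2^c$, where $c$ is a
constant and the first $c$ variables run along a row. Let $p$ be within distance
$2^{-k}-\epsilon$ of $f$. After a random affine change of variables, $p$ and $f$
are likely to be at distance less than $2^{-k}$ on almost every row. Now suppose
we are told the coefficients of those monomials of $p$ that contain at least $k$
of the first $c$ variables. There are only $O(n^{d-k})$ such monomials. The
unknown part of $p$ has degree at most $k-1$ on each row, and $2^{-k}$ is exactly
the unique-decoding radius for degree $k-1$. So $p$ is determined on almost every
row, and therefore everywhere.

The closest earlier argument is the local decoder of Gopalan, Klivans and
Zuckerman~\cite{GKZ}, which builds on Goldreich and Levin~\cite{GL}. It guesses
$p$ on a random subspace and applies unique decoding on the cosets. This is in
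essence our case $k=d$. Our case $k=1$ is in essence the first-derivative step
of~\cite{KLP}. The coefficients we reveal carry the same information as the
$k$th derivatives of $p$ along the rows, and the use of the minimum distance to
pass from ``almost everywhere'' to ``everywhere'' is as in~\cite{KL}. The point
we add is that unique decoding of degree $k-1$ on the rows handles every $k$
directly, so the lemmas on approximation by derivatives can be dropped.

\subsection{Organization}

Section~\ref{sec:main} contains the entire proof of Theorem~\ref{thm:main}.
Section~\ref{sec:eps} proves Theorem~\ref{thm:eps}, and
Appendix~\ref{sec:growing} deals with growing degree.

\section{List-decoding size and weight distribution of Reed-Muller codes}
\label{sec:main}

Theorem~\ref{thm:main} follows from an upper bound on $L$ and a lower bound
on $A$.

\begin{thm}[Upper bound on the list-decoding size]\label{thm:upper}
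Let $1\le k\le d\le n$ and $0<\epsilon<1$, and put
$c=\min\{n,\lceil d+k+2+2\log(1/\epsilon)\rceil\}$. Then
$$
\log L(2^{-k}(1-\epsilon))\le 1+\binom ck\binom{n-k}{\le d-k}.
$$
\end{thm}

\begin{lemma}[Lower bound on the accumulative weight, from \cite{KL}]
\label{lemma:lower}
For $1\le k\le d\le n$ we have $\log A(2^{-k})\ge\binom{n-k}{\le d-k+1}$.
\end{lemma}

\begin{proof}
As $q$ ranges over the multilinear polynomials of degree at most $d-k+1$ in
$x_{k+1},\dots,x_n$, the products $x_1\cdots x_{k-1}(x_k+q)$ are distinct
codewords of weight $2^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $k=d-\ell$. Then $2^{-(k+1)}\le\alpha\le2^{-k}(1-\epsilon)$, so
Lemma~\ref{lemma:lower} and Theorem~\ref{thm:upper} give
$$
\binom{n-k-1}{\le\ell}\le\log A(\alpha)\le\log L(\alpha)
\le1+\binom ck\binom{n-k}{\le\ell}.
$$
Both ends are $\Theta(n^\ell)$, since $c$ is bounded in terms of $d$ and
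$\epsilon$. For $\alpha\ge1/2$, Lemma~\ref{lemma:lower} with $k=1$ gives
$\binom{n-1}{\le d}\le\log A(\alpha)\le\log L(\alpha)\le\binom n{\le d}$.
\end{proof}

It remains to prove Theorem~\ref{thm:upper}. We use the following standard fact.

\begin{fact}[Minimum distance]\label{fact:dist}
A nonzero multilinear polynomial over $\F_2$ of degree at most $r$ has weight at
least $2^{-r}$.
\end{fact}

\begin{proof}
Take a monomial of highest degree. It survives every assignment to the variables
outside it. So each such assignment leaves a nonzero function on at most $2^r$
points.
\end{proof}

\begin{dfn}[Rows]
Given $1\le c\le n$, write the points of $\F_2^n$ as $(t,y)$ with $t\in\F_2^c$
and $y\in\F_2^{n-c}$. A \emph{row} is the set of $2^c$ points with a given $y$.
The weight of a function $g$ on that row is $\P_t[g(t,y)\ne0]$.
\end{dfn}

An invertible affine map $T$ of $\F_2^n$ preserves degrees and distances, so
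$p\mapsto p\circ T$ is a bijection from $B(f,\alpha)$ to $B(f\circ T,\alpha)$.
We may therefore make such a change of variables when counting the codewords in
a ball.

\begin{lemma}[Main technical lemma]\label{lemma:rows}
Let $f:\F_2^n\to\F_2$ and $0\le\alpha<\beta$. Let $1\le c\le n$, and assume that
either $2^c\ge2^{d+2}\alpha/(\beta-\alpha)^2$ or $c=n$. After a suitable
invertible affine change of variables, there is a set $G\subseteq B(f,\alpha)$
with $|G|\ge|B(f,\alpha)|/2$ and the following property. For any distinct
$p,p'\in G$, there is a row on which the weight of $p-p'$ is strictly between
$0$ and $2\beta$.
\end{lemma}

We deduce the theorem first, and prove the lemma afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $f$, and let $\alpha=2^{-k}(1-\epsilon)$ and $\beta=2^{-k}$. Since
$\alpha/(\beta-\alpha)^2\le2^k/\epsilon^2$, Lemma~\ref{lemma:rows} applies with
our choice of $c$. Let $p,p'\in G$ be distinct. On some row, $p-p'$ is a nonzero
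polynomial in $t$ of weight less than $2^{-(k-1)}$. By Fact~\ref{fact:dist}, its
degree in $t$ is at least $k$. Hence $p$ and $p'$ differ in the coefficient of
some monomial containing at least $k$ of the variables $t_1,\dots,t_c$.

Such a monomial is obtained by choosing $k$ of these $c$ variables, and then at
most $d-k$ of the other $n-k$ variables. So there are at most
$M=\binom ck\binom{n-k}{\le d-k}$ of them. Their coefficients distinguish all the
members of $G$, and thus $|B(f,\alpha)|\le2|G|\le2\cdot2^M$.
\end{proof}

\subsection{Proof of the main technical lemma: Lemma~\ref{lemma:rows}}

\begin{proof}
Let $T$ be a uniformly random invertible affine map. Call a row \emph{bad} for
$p\in B(f,\alpha)$ if $(p-f)\circ T$ has weight at least $\beta$ on it. Call $p$
\emph{good} if the fraction of rows that are bad for it is less than $2^{-d-1}$.

If $c=n$, there is a single row and it is never bad. Otherwise fix $p$ and a
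row, and let $X$ be the weight of $(p-f)\circ T$ on that row. Then $X$ is the
average of $2^c$ indicator variables, each with mean
$\mu=\dist(p,f)\le\alpha$. As $T$ sends two distinct points to a uniform pair of
distinct points, any two of the indicators are both $1$ with probability
$\mu\cdot\frac{\mu2^n-1}{2^n-1}\le\mu^2$. Hence $\Var X\le\alpha2^{-c}$, and by
Chebyshev's inequality
$$
\P[X\ge\beta]\le\frac{\alpha2^{-c}}{(\beta-\alpha)^2}\le2^{-d-2}.
$$
By Markov's inequality, each $p$ is good with probability at least $1/2$. So some
$T$ makes at least half of $B(f,\alpha)$ good. Change variables by this $T$, and
let $G$ be the set of good polynomials.

Let $p,p'\in G$ be distinct. By Fact~\ref{fact:dist}, they differ on at least a
$2^{-d}$ fraction of the points, and so on at least a $2^{-d}$ fraction of the
rows. The fraction of rows that are bad for $p$ or for $p'$ is less than
$2^{-d}$. So they differ on a row that is bad for neither. On that row,
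$p-p'=(p-f)-(p'-f)$ has weight less than $2\beta$.
\end{proof}

\section{Dependence on $\epsilon$}\label{sec:eps}

For $k=1$, Theorem~\ref{thm:upper} already has the dependence on $\epsilon$
claimed in Theorem~\ref{thm:eps}. We reduce larger $k$ to this case. The idea of
first lowering the degree by $k-1$ and then by $1$ comes from~\cite{KLP}. In
this section we write $L_{n,d}$ for the list-decoding size of $RM(n,d)$.

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Assume $k\ge2$ and fix $f$. Apply Lemma~\ref{lemma:rows} with
$\alpha=2^{-k}(1-\epsilon)$ and $\beta=2^{-(k-1)}$. Now
$\beta-\alpha\ge2^{-k}$, so we may take $c=\min\{n,d+k+2\}$, whatever the value
of $\epsilon$. As in the proof of Theorem~\ref{thm:upper}, the members of $G$ are
distinguished by the coefficients of the monomials containing at least $k-1$ of
the variables $t_1,\dots,t_c$.

Let $S$ be a set of $k-1$ of these variables. For any function $g$, let $g_S$ be
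the function of the other $n-k+1$ variables obtained by summing $g$ over all
assignments to $S$. This operation removes $S$ from the monomials that contain
it, and sends all other monomials to zero. Thus $p_S\in RM(n-k+1,d-k+1)$ for
$p\in G$, and the tuple $(p_S)_S$ determines $p$ within $G$. Every disagreement
between $p_S$ and $f_S$ comes from a disagreement between $p$ and $f$, so
$$
\dist(p_S,f_S)\le2^{k-1}\dist(p,f)\le(1-\epsilon)/2.
$$
There are at most $\binom{d+k+2}{k-1}$ sets $S$. Using the case $k=1$ of
Theorem~\ref{thm:upper} in the second line,
\begin{align*}
\log L_{n,d}(\alpha)
&\le1+\binom{d+k+2}{k-1}\log L_{n-k+1,\,d-k+1}\big((1-\epsilon)/2\big)\\
&\le1+\binom{d+k+2}{k-1}
\left(1+\big\lceil d-k+4+2\log(1/\epsilon)\big\rceil
\binom{n-k}{\le d-k}\right).
\end{align*}
Since $\binom{n-k}{\le d-k}\le n^{d-k}$ and $\log(1/\epsilon)\ge1$, this is at
most $C_d\,n^{d-k}\log(1/\epsilon)$.
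\end{proof}

\appendix
\section{Reed-Muller codes of growing degree}\label{sec:growing}

Although Theorem~\ref{thm:main} concerns constant $d$, the proof in~\cite{KL}
also gives an explicit estimate in terms of $d$, namely
$$
\log L(2^{-k}(1-\epsilon))\le O(d/\epsilon^2)
\left(\binom n{\le d-k}+kn+\log(1/\epsilon)\right),
$$
and the same estimate without the term $kn$ for $A$. The factor $\binom ck$ in
Theorem~\ref{thm:upper} can be exponential in $d$. To avoid it, we view each row
as a word of a Reed-Solomon code, using the classical univariate description of
Reed-Muller codes~\cite{KLPet}.

\begin{thm}[Upper bound for all degrees]\label{thm:growing}
Let $1\le k\le d\le n$ and $0<\epsilon<1$, and put
$s=\lceil\log(2/\epsilon)\rceil$. Then
$$
\log L(2^{-k}(1-\epsilon))\le1+s(d+k+2s+2)\binom{n-k}{\le d-k}.
$$
\end{thm}

Since $s(d+k+2s+2)=O(d/\epsilon^2)$ with an absolute constant, this implies both
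estimates of~\cite{KL}.

\begin{proof}
Fix $f$. Apply Lemma~\ref{lemma:rows} with $\alpha=2^{-k}(1-\epsilon)$ and
$\beta=2^{-k}(1-2^{-s})$. Here $\beta-\alpha\ge2^{-k-s}$, so we may take
$c=\min\{n,d+k+2s+2\}$.

Identify $\F_2^c$ linearly with the field $K$ of size $2^c$, and put
$z_j=t^{2^{c-j}}$ for $1\le j\le c$. Every $\F_2$-linear function of $t\in K$, and
in particular every coordinate $t_i$, is a $K$-linear combination of
$z_1,\dots,z_c$. Also $z_j^2=z_{j-1}$ for $j\ge2$, and $z_1^2=z_c$. Hence each
$p\in G$ can be written as a multilinear polynomial $\tilde p$ over $K$, of degree
at most $d$, in the $n$ variables $z_1,\dots,z_c,y_1,\dots,y_{n-c}$. Fix one such
$\tilde p$ for each $p$. For $J\subseteq\{1,\dots,c\}$, the product
$\prod_{j\in J}z_j$ is the power of $t$ with exponent $2^c\sum_{j\in J}2^{-j}$.

Let $p,p'\in G$ be distinct. On the row given by the lemma, $\tilde p-\tilde p'$
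is a nonzero univariate polynomial in $t$ with more than $(1-2\beta)2^c$ roots,
so its degree exceeds $(1-2\beta)2^c$. Thus $\tilde p-\tilde p'$ contains a
monomial whose set $J$ of $z$-indices satisfies
$$
\sum_{j\in J}2^{-j}>1-2\beta=\sum_{j=1}^{k-1}2^{-j}+2^{-(k+s-1)}.
$$
Comparing binary expansions, $J$ contains $1,\dots,k-1$ and at least one of
$k,\dots,k+s-1$. At most $s\binom{n-k}{\le d-k}$ multilinear monomials of degree
at most $d$ have this form. Their coefficients distinguish the members of $G$,
and each coefficient takes at most $2^c$ values. So
$\log|B(f,\alpha)|\le1+cs\binom{n-k}{\le d-k}$.
\end{proof}

\end{document}
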